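# Reflecting the correction: a short proof of safety for clipped doubly robust estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators can be very inaccurate when both nuisance models are wrong. Testa, Chiaromonte and Roeder address this by clipping the correction term. Their main theorem says that the resulting estimator is *safe*: up to a slack term, its error is at most a convex combination of the errors of the outcome regression and inverse probability weighting estimators. We prove this theorem, with the same weights and slack, by one substitution and the triangle inequality. The proof uses the fact that subtracting the correction is a reflection that maps the clipping interval onto itself. The same symmetry gives short proofs of their consistency, efficiency and oracle theorems, with one lemma in place of five. We also make explicit a moment condition for the efficiency theorem, and show by example that it cannot be dropped.

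## 1 Introduction

The doubly robust (DR) estimator of a mean with missing outcomes is consistent if either the outcome model or the propensity model is correct (Robins et al., 1994). If neither is correct, it can do much worse than the outcome regression (OR) and inverse probability weighting (IPW) estimators from which it is built (Kang and Schafer, 2007).

Testa, Chiaromonte and Roeder (2025), henceforth TCR, propose *adaptive correction clipping* (ACC) as a remedy. They single out pointwise safety, their Theorem 3.6, as its key property, and we take this to be their main theorem. They accompany it with theorems on consistency, efficiency and risk. We give simpler proofs of all four.

### 1.1 A preview of our results

The DR estimator has the form $\hat\theta_{\rm OR}+\hat\theta_{\rm IPW}-\hat C$. The ACC estimator first clips $\hat C$ to an interval $[L,U]$, obtained by widening the range of the two base estimates equally on each side. Hence $L+U=\hat\theta_{\rm OR}+\hat\theta_{\rm IPW}$, and the map from correction to estimate is

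$$x\mapsto L+U-x .$$

This reflection exchanges $L$ and $U$, which has two consequences.

- **It exchanges weights.** The point $(1-\lambda)L+\lambda U$ goes to $\lambda L+(1-\lambda)U$. Safety follows without asking whether clipping occurred, or on which side.
- **It commutes with clipping.** The ACC estimate is therefore the point of $[L,U]$ nearest to the DR estimate. The other three theorems follow from this.

| Result | Argument in TCR | Argument here |
|---|---|---|
| Safety | Three cases for $\hat C$, then a convex representation, then a separate endpoint argument | One substitution |
| Consistency | Two continuity lemmas and the limits of three averages | One distance bound |
| Efficiency | Root-$n$ consistency of DR, which rests on a von Mises expansion | The same distance bound and Chebyshev's inequality |
| Oracle bounds | Two lemmas, a four-event partition and Minkowski's inequality | One comparison of signs and one pointwise square |

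The original safety proof is already elementary, and the saving there is the removal of its case analysis and endpoint argument. The saving is larger for the four theorems together.

### 1.2 Related work

**Double robustness under complete misspecification.** Waernbaum and Pazzagli (2017) compare the biases of IPW and DR when all working models are wrong, and Ding (2023) discusses how DR can be doubly fragile. The closest work is TCR, and we know of no other proof of their theorems. The estimator and the four guarantees are theirs. So are the convex representation in (7), which they reach after their case analysis, and the observation that clipping requires DR to be far from both base estimators. They also treat ACC as a projection in their Lemma A.3. Our closing applications of the triangle and Young inequalities follow theirs. Our contribution is to derive the representation and the projection directly from the reflection, and to remove the intermediate steps.

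**Projections and medians.** Confining one estimator to a neighborhood of another in order to limit its risk is the idea behind the limited translation rules of Efron and Morris (1971). Inequality (6) below is the one-dimensional form of the standard characterization of convex projections (Bauschke and Combettes, 2017). With zero slack, ACC is the median of OR, IPW and DR. Its consistency is then an instance of the majority rule that Han (2008) used for invalid instruments.

### 1.3 Roadmap

Section 2 fixes notation, Section 3 states the theorems, and Section 4 concludes. The proofs are in the Supplementary Material. The proof of the main theorem, in Section B.3, uses only the definitions.

## 2 Problem setup and review of correction clipping

### 2.1 Setup and notation

We observe $n$ independent copies of $(X,R,RY)$, where $R\in\{0,1\}$ records whether the integrable outcome $Y$ is seen. The target is $\theta^\star=\mathbb E[Y]$. The nuisance functions are $\mu^\star(X)=\mathbb E[Y\mid X,R=1]$ and $\pi^\star(X)=\mathbb P[R=1\mid X]$. For other targets, TCR replace $Y$ by a function of the full data, and that substitution leaves the arguments below unchanged.

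**Assumption 2.1 (Identifiability).** $R$ and $Y$ are independent given $X$, and $0<\pi^\star(X)<1$ almost surely.

As in TCR, the models $\hat\mu$ and $\hat\pi>0$ are fitted independently of the sample. We write $\mathbb P_n f$ for a sample average and $Pf$ for the expectation over one observation with the models held fixed. We set $\|f\|_2=(Pf^2)^{1/2}$ and $x_+=\max\{x,0\}$. Define

$$\hat\theta_{\rm OR}=\mathbb P_n\hat\mu,\qquad \hat\theta_{\rm IPW}=\mathbb P_n\frac{RY}{\hat\pi},\qquad \hat C=\mathbb P_n\frac{R\hat\mu}{\hat\pi}. \tag{1}$$

Given a slack $\delta_n\ge0$, put

$$L=\min\{\hat\theta_{\rm OR},\hat\theta_{\rm IPW}\}-\delta_n,\qquad U=\max\{\hat\theta_{\rm OR},\hat\theta_{\rm IPW}\}+\delta_n,$$

and let $\operatorname{clip}(x)$ be the point of $[L,U]$ nearest to $x$. The DR and ACC estimators subtract $\hat C$ and $\operatorname{clip}(\hat C)$, respectively, from $\hat\theta_{\rm OR}+\hat\theta_{\rm IPW}$. Since this sum equals $L+U$,

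$$\hat\theta_{\rm DR}=L+U-\hat C,\qquad \hat\theta_{\rm ACC}=L+U-\operatorname{clip}(\hat C). \tag{2}$$

### 2.2 How far is DR from its components?

The two asymptotic results use the differences

$$\hat\theta_{\rm DR}-\hat\theta_{\rm OR}=\mathbb P_n g,\qquad \hat\theta_{\rm DR}-\hat\theta_{\rm IPW}=\mathbb P_n h, \tag{3}$$

where $g=R(Y-\hat\mu)/\hat\pi$ and $h=(1-R/\hat\pi)\hat\mu$. Denote the nuisance errors by $u=\hat\mu-\mu^\star$ and $v=(\hat\pi-\pi^\star)/\hat\pi$. Under Assumption 2.1, conditioning on $X$ gives

$$Pg=-P[(1-v)u],\qquad Ph=P[v\hat\mu], \tag{4}$$

whenever $g$, respectively $h$, is integrable.

## 3 Safe estimation through reflection

We state the results in the order of TCR. The first two are asymptotic, and the last two hold at every sample size.

**Theorem 3.1 (Consistency; TCR, Theorem 3.2).** *Let $\delta_n\ge0$ be arbitrary.*

*(a) If $\hat\theta_{\rm DR}$ and at least one of $\hat\theta_{\rm OR},\hat\theta_{\rm IPW}$ converge in probability to $\theta^\star$, then so does $\hat\theta_{\rm ACC}$.*

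*(b) Suppose that Assumption 2.1 holds and that the models are fixed, with integrable summands in (1). If $\hat\mu=\mu^\star$ or $\hat\pi=\pi^\star$, then the hypothesis of (a) holds.*

**Theorem 3.2 (Semiparametric efficiency; TCR, Theorem 3.4).** *Let $\alpha,\beta\ge0$ satisfy $\alpha+\beta=1/2$, put $\gamma=\max\{\alpha,\beta\}$, and suppose that $\delta_n n^\gamma\to\infty$.*

*(a) If $\hat\theta_{\rm DR}-\hat\theta_j=O_{\mathbb P}(n^{-\gamma})$ for some $j\in\{{\rm OR},{\rm IPW}\}$, then $\mathbb P[\hat\theta_{\rm ACC}=\hat\theta_{\rm DR}]\to1$. In particular,*

$$\hat\theta_{\rm ACC}=\hat\theta_{\rm DR}+o_{\mathbb P}(n^{-1/2}).$$

*(b) Suppose that Assumption 2.1 holds, $\mathbb E[Y^2]<\infty$, $\|u\|_2=o_{\mathbb P}(n^{-\alpha})$ and $\|v\|_2=o_{\mathbb P}(n^{-\beta})$. Suppose also that $\|g\|_2=O_{\mathbb P}(1)$ if $\alpha\ge\beta$, and that $\|h\|_2=O_{\mathbb P}(1)$ if $\beta>\alpha$. Then the hypothesis of (a) holds.*

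**Remark 3.3 (Moment conditions).** TCR list no moment conditions in this theorem. Their proof takes as given that DR has error $O_{\mathbb P}(n^{-1/2})$ and that the faster base estimator has error $O_{\mathbb P}(n^{-\gamma})$. Part (a) thus covers every situation covered by their argument.

Part (b) derives the required rate. Its conditions on $g$ and $h$ follow from its other hypotheses if $\hat\pi$ is bounded away from zero. The condition on $g$ also follows from the $L_2$ convergence of the DR summand $\hat\mu+g$, which TCR assume in their Section 2.2. The condition on $h$ does not, and Section D shows that the conclusion can fail without it.

Next comes the main theorem. It is deterministic and does not need Assumption 2.1.

**Theorem 3.4 (Pointwise safety; TCR, Theorem 3.6).** *Let*

$$\lambda=\frac{\operatorname{clip}(\hat C)-L}{U-L}\in[0,1],$$

*with any $\lambda\in[0,1]$ allowed if $U=L$. Put $\tilde\lambda=\lambda$ if $\hat\theta_{\rm OR}\le\hat\theta_{\rm IPW}$, and $\tilde\lambda=1-\lambda$ otherwise. Then, for every sample,*

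$$
\begin{aligned}
|\hat\theta_{\rm ACC}-\theta^\star|
&\le\tilde\lambda\,|\hat\theta_{\rm OR}-\theta^\star|+(1-\tilde\lambda)\,|\hat\theta_{\rm IPW}-\theta^\star|+\delta_n\\
&\le\max\{|\hat\theta_{\rm OR}-\theta^\star|,\,|\hat\theta_{\rm IPW}-\theta^\star|\}+\delta_n .
\end{aligned}
$$

**Remark 3.5.** TCR print $\tilde\lambda\in\{0,1\}$, a misprint for $[0,1]$. For example, $\tilde\lambda=1/2$ when $L<U$ and $\hat C$ is the midpoint of $[L,U]$.

For the last result, write $\ell(t)=(t-\theta^\star)^2$ and $\mathcal R[\hat\theta]=\mathbb E[\ell(\hat\theta)]\in[0,\infty]$.

**Theorem 3.6 (Adaptive oracle property; TCR, Theorem 3.8).** *Let $E=\{(\hat\theta_{\rm DR}-\hat\theta_{\rm ACC})(\theta^\star-\hat\theta_{\rm ACC})\le0\}$ and*

$$\ell^\star=\ell(\hat\theta_{\rm DR})\mathbf 1_E+\min\{\ell(\hat\theta_{\rm OR}),\ell(\hat\theta_{\rm IPW})\}\mathbf 1_{E^c}.$$

*(a) For each $j\in\{{\rm OR},{\rm IPW},{\rm DR}\}$,*

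$$\mathcal R[\hat\theta_{\rm ACC}]\le\mathcal R[\hat\theta_j]+\mathbb E\big[(\ell^\star-\ell(\hat\theta_j))_+\big].$$

*(b) For each $\eta>0$,*

$$\mathcal R[\hat\theta_{\rm ACC}]\le(1+\eta)\min\{\mathcal R[\hat\theta_{\rm OR}],\mathcal R[\hat\theta_{\rm IPW}]\}+(1+1/\eta)V_n,$$

*where $V_n=\mathbb E[(|\hat\theta_{\rm OR}-\hat\theta_{\rm IPW}|+\delta_n)^2]\le2\,\mathbb E[(\hat\theta_{\rm OR}-\hat\theta_{\rm IPW})^2]+2\delta_n^2$.*

## 4 Conclusions

The guarantees of adaptive correction clipping come from the symmetry of the clipping interval about the average of the two base estimates. The missing data model enters only in showing that a base estimator is consistent and that DR is close to it. In particular, the safety and oracle bounds remain valid when the nuisance models are fitted on the estimation sample, or when the weights are normalized or trimmed.

# Supplementary Material

## A Technical lemma

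**Lemma A.1 (Reflection).** *We have $\hat\theta_{\rm ACC}=\operatorname{clip}(\hat\theta_{\rm DR})$. Consequently, for $j\in\{{\rm OR},{\rm IPW}\}$,*

$$|\hat\theta_{\rm ACC}-\hat\theta_{\rm DR}|\le\big(|\hat\theta_{\rm DR}-\hat\theta_j|-\delta_n\big)_+, \tag{5}$$

$$(\hat\theta_{\rm DR}-\hat\theta_{\rm ACC})(\hat\theta_j-\hat\theta_{\rm ACC})\le0. \tag{6}$$

*Proof.* The map $x\mapsto L+U-x$ preserves distances and maps $[L,U]$ onto itself. It therefore commutes with taking the nearest point of $[L,U]$. By (2), this is the first claim.

The left side of (5) is then the distance from $\hat\theta_{\rm DR}$ to $[L,U]$. The right side is its distance to the subinterval $[\hat\theta_j-\delta_n,\hat\theta_j+\delta_n]$, so (5) holds.

In (6), a positive first factor forces $\hat\theta_{\rm ACC}=U\ge\hat\theta_j$, and a negative one forces $\hat\theta_{\rm ACC}=L\le\hat\theta_j$. ∎

## B Proof of main results

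### B.1 Proof of Theorem 3.1

(a) Apply (5) with the consistent base estimator. Its right side tends to zero in probability.

(b) Use the law of large numbers with (3) and (4). If $u=0$, then $\hat\theta_{\rm OR}\to P\mu^\star=\theta^\star$ and $\mathbb P_n g\to0$. If $v=0$, then $\hat\theta_{\rm IPW}\to P[RY/\pi^\star]=\theta^\star$ and $\mathbb P_n h\to0$. ∎

### B.2 Proof of Theorem 3.2

(a) Since $\delta_n n^\gamma\to\infty$, the right side of (5) is zero with probability tending to one.

(b) Note that $\|\hat\mu\|_2\le\|Y\|_2+\|u\|_2=O_{\mathbb P}(1)$. Bound the means in (4) by the Cauchy–Schwarz inequality, and the deviations from them by Chebyshev's inequality, conditionally on the models. This gives

$$
\begin{aligned}
|\mathbb P_n g|&\le(1+\|v\|_2)\|u\|_2+O_{\mathbb P}(n^{-1/2})&&\text{if }\alpha\ge\beta,\\
|\mathbb P_n h|&\le\|\hat\mu\|_2\|v\|_2+O_{\mathbb P}(n^{-1/2})&&\text{if }\beta>\alpha .
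\end{aligned}
$$

As $\gamma\le1/2$, the applicable bound is $O_{\mathbb P}(n^{-\gamma})$. The claim follows from (3). ∎

### B.3 Proof of Theorem 3.4

The definition of $\lambda$ says that $\operatorname{clip}(\hat C)=(1-\lambda)L+\lambda U$. Substituting this in (2), and then writing out $L$ and $U$, gives

$$\hat\theta_{\rm ACC}=\lambda L+(1-\lambda)U=\tilde\lambda\,\hat\theta_{\rm OR}+(1-\tilde\lambda)\,\hat\theta_{\rm IPW}+(1-2\lambda)\delta_n. \tag{7}$$

Subtract $\theta^\star$ and apply the triangle inequality, using $|1-2\lambda|\le1$. This is the first bound. The second holds because a weighted average is at most its largest term. ∎

### B.4 Proof of Theorem 3.6

(a) The inequality $(x-t)(y-t)\le0$ means that $t$ lies between $x$ and $y$. So on $E$, the estimate $\hat\theta_{\rm ACC}$ lies between $\theta^\star$ and $\hat\theta_{\rm DR}$.

On $E^c$, the numbers $\theta^\star-\hat\theta_{\rm ACC}$ and $\hat\theta_{\rm DR}-\hat\theta_{\rm ACC}$ have the same nonzero sign, so (6) holds with $\theta^\star$ in place of $\hat\theta_{\rm DR}$. Thus $\hat\theta_{\rm ACC}$ lies between $\theta^\star$ and each base estimate.

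On both events, therefore,

$$\ell(\hat\theta_{\rm ACC})\le\ell^\star\le\ell(\hat\theta_j)+(\ell^\star-\ell(\hat\theta_j))_+ .$$

Taking expectations proves (a).

(b) Let $j\in\{{\rm OR},{\rm IPW}\}$. Every point of $[L,U]$, and in particular $\hat\theta_{\rm ACC}$, is within $\Delta=|\hat\theta_{\rm OR}-\hat\theta_{\rm IPW}|+\delta_n$ of $\hat\theta_j$. Young's inequality $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ then gives

$$\ell(\hat\theta_{\rm ACC})\le(1+\eta)\ell(\hat\theta_j)+(1+1/\eta)\Delta^2 .$$

Take expectations and minimize over $j$. Young's inequality with $\eta=1$ gives the bound on $V_n=\mathbb E[\Delta^2]$. ∎

## C Clipping with $\delta_n=0$

The two supplementary theorems of TCR also follow. When $\delta_n=0$ and the base estimates differ, $\tilde\lambda=(\hat\theta_{\rm OR}-\operatorname{clip}(\hat C))/(\hat\theta_{\rm OR}-\hat\theta_{\rm IPW})$. Their Theorem C.1 is therefore a special case of our Theorem 3.4.

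Moreover, Lemma A.1 becomes

$$\hat\theta_{\rm ACC}=\operatorname{med}\{\hat\theta_{\rm OR},\hat\theta_{\rm IPW},\hat\theta_{\rm DR}\}.$$

Suppose, as in their Theorem C.3, that $\sqrt n\,(\hat\theta_{\rm OR}-\theta^\star,\hat\theta_{\rm IPW}-\theta^\star,\hat C-\theta^\star)$ converges in distribution to $(Z_1,Z_2,Z_3)$. The median is continuous and commutes with affine maps, so

$$\sqrt n\,(\hat\theta_{\rm ACC}-\theta^\star)\rightsquigarrow\operatorname{med}\{Z_1,Z_2,Z_1+Z_2-Z_3\}=Z_1+Z_2-\operatorname{med}\{Z_1,Z_2,Z_3\},$$

which is their limit law.

## D Why efficiency needs a moment condition

This example supports Remark 3.3 and is not used in the proofs above. It exploits the known fact that IPW can have a stable limit under weak overlap (Ma and Wang, 2020).

Let $X$ be uniform on $(0,1)$, let $Y=1$, and set

$$\hat\pi(x)=\pi^\star(x)=x^2,\qquad \hat\mu(x)=1-2n^{-1/3}x,\qquad \delta_n=n^{-2/5}.$$

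With $\alpha=1/20$ and $\beta=9/20$, every hypothesis of Theorem 3.2(b) holds except the bound on $\|h\|_2$.

The weight $W=R/X^2$ has mean one, and $\mathbb P[W>t]=t^{-3/2}/3$ for $t\ge1$. We use the following case of the stable limit theorem (Feller, 1971, Section XVII.5). If $W_i\ge0$ are i.i.d. with $\mathbb P[W_i>t]\sim ct^{-3/2}$ for some $c>0$, then $n^{-2/3}\sum_{i\le n}(W_i-\mathbb E W_i)$ converges in distribution to a nondegenerate stable variable $S$ with mean zero. Hence

$$n^{1/3}(\hat\theta_{\rm IPW}-1)\rightsquigarrow S,\qquad\text{while}\qquad n^{1/3}(\hat\theta_{\rm OR}-1)\overset{p}{\to}-1 .$$

The DR summand is $1+2n^{-1/3}X(W-1)$, and $X(W-1)$ has mean zero and variance $2/3$. So the summand converges in $L_2$, and $\hat\theta_{\rm DR}-1=O_{\mathbb P}(n^{-5/6})$. Since $n^{1/3}\delta_n\to0$, Lemma A.1 and the continuous mapping theorem give

$$n^{1/3}(\hat\theta_{\rm ACC}-\hat\theta_{\rm DR})\rightsquigarrow\operatorname{med}\{-1,S,0\}.$$

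This limit is negative on $\{S<0\}$, an event of positive probability. Therefore $\hat\theta_{\rm ACC}-\hat\theta_{\rm DR}$ is not $o_{\mathbb P}(n^{-1/2})$.
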